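# Nonparametric Regression on Random Walks That Are Not Cointegrated: The Sharp Null Recurrence Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two cointegrated random walks can form a 1/2-null recurrent regressor, while two independent ones are not β-null recurrent for any β. This paper determines what lies in between. We consider $d\ge2$ unit root regressors whose increments are martingale differences with unit conditional variances, bounded conditional moments of order $2+\delta$, and conditional correlations at most $r<1$ in absolute value. The possible null recurrence indices are exactly those with $0<\beta\le1-\gamma_d(r)$, where $\gamma_d(r)$ is the survival exponent of an equicorrelated Brownian motion in the orthant. For $d=2$ the largest index is $1-\pi/(2\arccos(-r))$. Every possible index is attained by Gaussian random walks that are uncorrelated at all leads and lags and are not cointegrated. Under a bound on the conditional density of the increments, and with Gaussian regression errors, we find the best pointwise rate over this class for a twice differentiable mean function. Under the same conditions no consistent estimator exists when $\gamma_d(r)>1$. Correlations bounded by 1/2 allow three regressors but not four, and we give an asymptotic formula for the largest possible number as $r\to1$.

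**Keywords:** β-null recurrent; cointegration; conditional correlation; exit time; nonparametric regression

**JEL classifications:** C14; C22; C32

## 1. Introduction

Kernel regression with a nonstationary regressor works when the regressor returns often enough to the point of estimation. For a univariate regressor, the returns are counted by regenerations in [1,2] and by local time in [3]. Cai and Tjøstheim [4] treat a $d$-dimensional β-null recurrent regressor, which visits a bounded set about $T^\beta$ times in a sample of size $T$. They contrast two cases. Two independent random walks are not β-null recurrent for any $\beta\in(0,1)$, whereas a cointegrated pair is 1/2-null recurrent [5]. Each example in [4] has a single stochastic trend. Otherwise the usual remedy is an additive or partially linear model [6,7].

This contrast raises a question. *If each of $d$ regressors is a random walk and there is no cointegration, how much dependence is needed for β-null recurrence, and how large can β be?*

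We answer it for martingale regressors with unit conditional variances and bounded conditional moments of order $2+\delta$. Dependence is measured by a bound $r<1$ on the conditional correlations of the increments, which may otherwise depend on the past in any way. Let $\gamma_d(r)$ be the exponent with which a Brownian motion having all correlations equal to $r$ survives in the positive orthant. We show that the expected number of visits to a bounded set is at most of order $\sum_{t\le T}t^{-\gamma_d(r)}$, and that a simple threshold model attains this order. For two regressors, an arbitrarily small conditional correlation is therefore enough to give $\beta>0$. In higher dimensions there is a critical correlation $r_d$, and $1-r_d\sim1/(2\log d)$.

The closest earlier work is in probability theory. Georgiou *et al.* [8] study zero-drift chains that are recurrent in every dimension, but the coordinates of those chains are not random walks. Armstrong and Zeitouni [10], building on [9], show that for uniformly elliptic martingales with bounded increments the largest probability of being near the origin decays like a power of time. Their exponent is defined through a nonlinear eigenvalue problem. For the class defined by a correlation bound, we identify the exponent of the occupation time with that of a linear problem, exhibit an extremal process, and allow unbounded increments. Common zeros of two Brownian motions with an adapted correlation are studied in [11,12].

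The absolute values of our extremal process form a reflected random walk. For such walks in the plane, driven by i.i.d. increments, Peigné and Woess [13] relate recurrence to exit times from the quadrant. On the planar lattice, da Costa *et al.* [14] obtain the exponent $1-\pi/(2\arccos(-r))$ for passage times, on the logarithmic scale. This number is thus known for one particular process. Our main point is that it cannot be exceeded by any other form of dependence with the same correlation bound, and that the corresponding statement holds in every dimension. For $r=1/2$, the exponent $\gamma_d(r)$ is that of the Brownian pursuit problem [15–17].

Section 2 describes the model. Section 3 gives the recurrence bound, its sharpness and the estimation rates. Section 4 studies the critical correlation, and Section 5 concludes. The known results that we use are stated in Appendix A, and all proofs are in Appendix B.

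Inequalities between vectors are read coordinatewise. We write $|x|$ for the vector of absolute values, $\|x\|$ for the Euclidean norm, $x\circ y$ for the coordinatewise product and $\mathbf 1$ for the vector of ones. The positive constants $c$ and $C$ may change from line to line.

## 2. Model and Estimation

As in [4], the regression model is
$$y_t=g(x_t)+\sigma(x_t)e_t,\qquad t=1,\dots,T, \tag{1}$$
and the local constant estimator is
$$\hat g(x)=\frac{\sum_{t=1}^TK\big(\frac{x_t-x}{h}\big)y_t}{\sum_{t=1}^TK\big(\frac{x_t-x}{h}\big)}. \tag{2}$$
The regressor takes values in $\mathbb R^d$, $d\ge2$, is adapted to a filtration $\{\mathcal F_t\}$, and satisfies $x_0=0$ and $x_t=x_{t-1}+u_t$.

Fix $r\in[0,1)$. Let $\mathcal R$ be the set of $d\times d$ correlation matrices with off-diagonal entries in $[-r,r]$, and put
$$\Sigma=(1-r)I+r\mathbf 1\mathbf 1'.$$
The conditional covariance matrix of $u_t$ will be required to lie in $\mathcal R$. Some examples follow.

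- **Example 1:** $\{u_t\}$ is i.i.d. $N(0,R)$ with $R\in\mathcal R$ nonsingular. Then $P(x_t\in A)=O(t^{-d/2})$ for bounded $A$, so such a constant correlation never gives β-null recurrence.

- **Example 2:** Given the past, $u_t$ is $N(0,R_t)$, where $R_t\in\mathcal R$ is any function of the past. Dynamic conditional correlation models [18] with unit variances and bounded correlations are of this kind.

- **Example 3:** Let $\{\xi_t\}$ be i.i.d. $N(0,\Sigma)$ and
$$x_t=x_{t-1}+s_{t-1}\circ\xi_t. \tag{3}$$
Here $s_{i,t}$ is the sign of $x_{i,t}$, decided by an independent fair coin when $x_{i,t}=0$, and $s_t$ is included in $\mathcal F_t$. Two increments have conditional correlation $r$ when the two levels have the same sign, and $-r$ otherwise. We call (3) the *threshold correlation model*.

Let $W$ be a Brownian motion with covariance matrix $\Sigma$ and $W(0)=0$. Put $\mathcal O=(0,\infty)^d$ and $\tau_b=\inf\{t\ge0:b+W(t)\notin\mathcal O\}$. There are constants $\kappa>0$ and $\gamma=\gamma_d(r)>0$ such that
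$$P(\tau_{\mathbf 1}>t)\sim\kappa t^{-\gamma}\quad\text{as }t\to\infty \tag{4}$$
(see Appendix A). The effective sample size will turn out to be
$$N(T)=\sum_{t=1}^Tt^{-\gamma}.$$
It is of order $T^{1-\gamma}$, $\log T$ or $1$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

## 3. Asymptotic Theory

We work with the following assumptions.

**A.1.** $E(u_t\mid\mathcal F_{t-1})=0$, and $R_t=E(u_tu_t'\mid\mathcal F_{t-1})$ belongs to $\mathcal R$.

**A.2.** $E(\|u_t\|^{2+\delta}\mid\mathcal F_{t-1})\le\Lambda$ for constants $\delta\in(0,1]$ and $\Lambda<\infty$.

**A.3.** Given $\mathcal F_{t-1}$, the increment $u_t$ has a density bounded by $\Lambda(1+\|u\|)^{-3}$.

**A.4.** $\{e_t\}$ is i.i.d. with mean 0 and variance 1, and is independent of $\{x_t\}$. The function $\sigma$ is locally bounded. The kernel $K$ is a product of bounded symmetric probability densities with compact support.

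**Remark.** The Markov property is not assumed. Examples 1 and 3 satisfy A.1–A.3, and Example 2 satisfies A.1 and A.2. Assumptions A.3 and A.4 are used only in Theorem 3.

The recurrence bound rests on four lemmas. The first collects properties of the exponent.

**Lemma 1.** *The function $\gamma_d$ is continuous and strictly decreasing on $[0,1)$, with $\gamma_d(0)=d/2$ and $\gamma_d(r)\to1/2$ as $r\to1$. It is nondecreasing in $d$. Moreover,*
$$\gamma_2(r)=\frac{\pi}{2\arccos(-r)},\qquad\gamma_3(1/2)<1<\gamma_4(1/2).$$

The displayed facts are known, and the last inequality is the theorem of [17]. By Lemma 1 there is a unique *critical correlation* $r_d\in[0,1)$ with $\gamma_d(r_d)=1$.

For $R\in\mathcal R$, let $B_R$ be a Brownian motion with covariance matrix $R$, started at zero.

**Lemma 2.** *For all $R\in\mathcal R$, $x,b\in\mathbb R^d$ and $t>0$,*
$$P\big(|x+B_R(t)|<b\big)\le P\big(\tau_b>t,\ |x|<b+W(t)\big).$$

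**Remark.** On the left a point moves and the box is fixed. On the right the point is fixed and the sides of the box move, with a law that does not depend on $R$. The lemma combines Slepian's inequality with the classical duality between reflected and absorbed walks (*cf.* Lemma 1.5 of [13]).

Let $v$ be the positive harmonic function of $W$ in $\mathcal O$ that vanishes on the boundary and is homogeneous of degree $2\gamma$. Define
$$H(x)=\int_{b>|x|}v(b)\exp(-b'\Sigma^{-1}b/2)\,db.$$

**Lemma 3.** *Let $\gamma_0\le\gamma$ and $\Phi(t,x)=t^{-\gamma_0}H(x/\sqrt t)$. For all $R\in\mathcal R$, $x\in\mathbb R^d$ and $t,\varepsilon>0$,*
$$E\,\Phi\big(t,x+B_R(\varepsilon)\big)\le\Phi(t+\varepsilon,x).$$

The next lemma removes the Gaussian assumption.

**Lemma 4.** *There is a function $V\ge0$, depending only on $d,r,\delta,\Lambda$, such that under A.1 and A.2,*
$$E\big(V(x_t)-V(x_{t-1})\mid\mathcal F_{t-1}\big)\ge c(1+\|x_{t-1}\|)^{-3}\qquad\text{and}\qquad EV(x_T)\le CN(T).$$

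Our main result follows from these lemmas.

**Theorem 1.** *Under A.1 and A.2 there is a constant $C$, depending only on $d,r,\delta,\Lambda$, such that*
$$\sum_{t=0}^TE(1+\|x_t\|)^{-3}\le CN(T)\qquad\text{for all }T\ge1. \tag{5}$$
*Furthermore:*

*(i) If $r<r_d$, then $\|x_t\|\to\infty$ almost surely.*

*(ii) If $\{x_t\}$ is a β-null recurrent Markov chain, then $r>r_d$ and $\beta\le1-\gamma_d(r)$.*

*(iii) If $u_t$ is conditionally Gaussian, then $P(|x_t|<b)\le P(\tau_b>t)$ for all $t$ and $b$.*

To show that (5) is sharp, we return to model (3). Let $I_\ell=(-\ell,\ell)^d$.

**Lemma 5.** *In model (3), both $\liminf_{n}n^\gamma P(x_n\in I_\ell)$ and $\limsup_{n}n^\gamma P(x_n\in I_\ell)$ are equal to $\kappa\ell^{2\gamma}(1+o(1))$ as $\ell\to\infty$.*

**Theorem 2.** *Let $\{x_t\}$ follow model (3).*

*(i) Each coordinate is a random walk with i.i.d. $N(0,1)$ increments, and $E(x_{i,t}x_{j,t'})=0$ for $i\ne j$ and all $t,t'$. There is no linear or nonlinear cointegration: for every $i$ and $L>0$,*
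$$\sup_fP\big(|x_{i,t}-f(x_{-i,t})|\le L\big)\to0\quad\text{as }t\to\infty,$$
*where $x_{-i,t}$ collects the other coordinates and $f$ ranges over all measurable functions.*

*(ii) If $r\ge r_d$, the chain is Harris null recurrent and bounded sets are small. It has an invariant measure $\pi$ with a smooth positive density such that, for all bounded Borel sets $A$,*
$$\frac1{N(T)}\sum_{t=1}^TP(x_t\in A)\to\pi(A).$$

*(iii) If $r>r_d$, the chain is β-null recurrent with $\beta=1-\gamma_d(r)$.*

*Consequently, a β-null recurrent chain satisfying A.1 and A.2 exists if and only if $0<\beta\le1-\gamma_d(r)$.*

**Remark 1.** For $r>r_d$, model (3) meets the conditions that [4] places on the regressor. It is an example with $d$ stochastic trends, and it has the same first and second moments as $d$ independent random walks.

**Remark 2.** Distance from cointegration could also be measured by the smallest eigenvalue of $R_t$. If this is at least $1-r$, then $R_t\in\mathcal R$. In model (3) it equals $1-r$. The possible indices are therefore the same under either constraint.

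We now turn to estimation. Let $\mathcal G$ be the class of twice continuously differentiable functions whose partial derivatives of order at most two are bounded by 1 in absolute value. Fix $x\in\mathbb R^d$.

**Theorem 3.** *(i) Assume A.1–A.4, with $\sigma\equiv1$ and $e_t\sim N(0,1)$. There is $c>0$, depending only on $x,d,r,\delta,\Lambda$, such that for every $T$ and every estimator $\tilde g_T$,*
$$\sup_{g\in\mathcal G}P\Big(|\tilde g_T-g(x)|\ge cN(T)^{-2/(4+d)}\Big)\ge\frac14 .$$
*If $r<r_d$, no estimator of $g(x)$ is consistent for all $g\in\mathcal G$.*

*(ii) Assume A.4 and model (3) with $r\ge r_d$. With $h=N(T)^{-1/(4+d)}$, uniformly over $g\in\mathcal G$,*
$$\hat g(x)-g(x)=O_P\big(N(T)^{-2/(4+d)}\big).$$

**Remark.** The best rate over all such regressors and all estimators is thus $T^{-2(1-\gamma)/(4+d)}$ when $r>r_d$, and $(\log T)^{-2/(4+d)}$ when $r=r_d$. Two independent Gaussian random walks are the critical case $d=2$, $r=0$. There, a bandwidth that is a negative power of $T$ leaves the kernel window empty with probability tending to one, while a logarithmic bandwidth works. For estimation with general recurrent designs, see also [19].

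## 4. The Critical Correlation

By Lemma 1, $r_2=0$ and $0<r_3<1/2<r_4$. With conditional correlations bounded by 1/2, three random walks can be β-null recurrent, while four are always transient. Table 1 lists the largest index for two regressors.

**Table 1.** The largest index $1-\gamma_2(r)$.

| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\beta$ | 0.060 | 0.162 | 0.250 | 0.330 | 0.416 | 0.476 |

For large $d$, the exponent is governed by a one-dimensional problem. Let $Z_0,Z_1,\dots$ be i.i.d. $N(0,1)$ with density $\varphi$, and put $M_d=\max_{1\le i\le d}Z_i$ and $m_d=EM_d$. Let $\nu(a)$ be the smallest eigenvalue of $-f''+zf'$ in $L^2((a,\infty),\varphi)$ with the boundary condition $f(a)=0$. The eigenfunctions $z$ and $z^2-1$ show that $\nu(0)=1$ and $\nu(1)=2$. Finally, put
$$k=\sqrt{r/(1-r)},\qquad d^*(r)=\max\{d:r_d\le r\}.$$
Under the conditions of Theorem 3(i), $d^*(r)$ is the largest number of regressors for which some form of dependence allows consistent estimation.

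**Theorem 4.** *(i) As $d\to\infty$, uniformly over those $r$ for which $m_d/k\le2$,*
$$\gamma_d(r)=\tfrac12\nu(m_d/k)+O\big((\log d)^{-3/2}\big).$$

*(ii) As $d\to\infty$,*
$$\sqrt{\frac{r_d}{1-r_d}}=m_d+O\Big(\frac1{\log d}\Big).$$
*In particular, $1-r_d\sim1/(2\log d)$.*

*(iii) As $r\to1$, with $C_E$ denoting Euler's constant,*
$$d^*(r)\sim e^{-C_E}\sqrt{\frac{2\pi}{1-r}}\,\exp\Big(\frac{r}{2(1-r)}\Big).$$

**Remark 1.** The innovation in (3) can be written as $\xi_i=\sqrt r\,Z_0+\sqrt{1-r}\,Z_i$. Up to the stated error, part (ii) says that recurrence begins when the standard deviation of the common shock reaches the expected value of the largest idiosyncratic shock.

**Remark 2.** The barrier comes from requiring each coordinate to have constant conditional variance. If only the trace of the conditional covariance matrix is fixed at $d$, Corollary 3.2 of [8] gives recurrent examples in every dimension with smallest eigenvalue above 1/2. With unit diagonal, a uniform lower bound on the smallest eigenvalue is compatible with recurrence only if it is at most $1-r_d\sim1/(2\log d)$.

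**Remark 3.** The idea of replacing the maximum of many Brownian motions by a deterministic square-root boundary, which leads to $\nu$, appears as a heuristic in [20]. Part (iii) requires the centring $m_d$ and an error in part (i) that is $o(1/\log d)$.

## 5. Conclusions

Cointegration is not necessary for polynomial rates in a fully nonparametric regression on several random walks. Conditional correlation that depends on the levels can replace it. Within the class A.1–A.2, the gain is limited exactly by $\beta\le1-\gamma_d(r)$, and any fixed correlation bound supports only finitely many regressors.

Our results concern increments that are martingale differences with constant conditional variances. Serially correlated increments and level-dependent variances are not covered.

## Appendix

### A. Some Markov Theory and Other Known Results

**Markov chains.** We use the terminology of [1,21]. A Harris recurrent chain is *β-null recurrent*, $0<\beta<1$, if $\sum_{t\le T}E_\lambda f(x_t)$ is regularly varying with index β for some small function $f$ and some initial law $\lambda$. Small functions are bounded.

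**(F1)** An irreducible chain is recurrent or transient. If it is transient, the expected number of visits to a small set is finite. If it is recurrent, it is Harris recurrent on an absorbing set whose complement is null for the irreducibility measure ([22], Chapters 8 and 9).

**(F2)** For a Harris recurrent chain with invariant measure $\pi$, small functions $f_1,f_2$ with $\pi(f_2)>0$, and any initial laws $\lambda_1,\lambda_2$,
$$\frac{\sum_{t\le T}E_{\lambda_1}f_1(x_t)}{\sum_{t\le T}E_{\lambda_2}f_2(x_t)}\to\frac{\pi(f_1)}{\pi(f_2)}$$
([21], Section 7.2).

**(F3)** For a Harris recurrent chain and a small set $A$ with $\pi(A)>0$, the ratio $\sum_{t\le T}P(x_t\in A)\big/\sum_{t\le T}1(x_t\in A)$ is $O_P(1)$ ([23], Theorem 2.1).

**Brownian motion and Gaussian vectors.** Write $\mathcal L_Rf=\frac12\operatorname{tr}(RD^2f)$.

**(F4)** Let $\lambda$ be the first Dirichlet eigenvalue of the intersection of the cone $\Sigma^{-1/2}\mathcal O$ with the unit sphere. Then (4) holds, where $\gamma>0$ solves $2\gamma(2\gamma+d-2)=\lambda$. Extending the eigenfunction homogeneously and changing coordinates gives a function $v>0$ on $\mathcal O$. It vanishes on the boundary, is homogeneous of degree $2\gamma$, and satisfies $\mathcal L_\Sigma v=0$ and $v(b)\le C\|b\|^{2\gamma}$ ([24,25]; see also Section 1.2 of [26]).

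**(F5)** If $X$ and $Y$ are centred Gaussian vectors with the same variances, and $EX_iX_j\le EY_iY_j$ for all $i,j$, then $P(X<b)\le P(Y<b)$ for all $b$ [27].

**(F6)** If $P(Z_1>t_d)=1/d$, then $t_d(M_d-t_d)$ converges to the Gumbel law together with its moments [28]. Hence $m_d=t_d+(C_E+o(1))/t_d$ and $\operatorname{Var}M_d=O(1/\log d)$.

**(F7)** Under the standard Gaussian measure, $E(G^2\log G^2)\le2E\|\nabla G\|^2$ whenever $EG^2=1$ [29].

### B. Mathematical Proofs

**Proof of Lemma 1.** Write $w=\bar w\mathbf 1+w^\perp$, where $\bar w$ is the mean of the coordinates of $w$. Then
$$\Sigma^{-1/2}\mathcal O=\Big\{w:\ \omega\bar w>\max_i(-w_i^\perp)\Big\},\qquad\omega^2=\frac{1+(d-1)r}{1-r}.$$
These cones increase strictly with $r$ and exhaust a half-space, whose exponent is 1/2. Domain monotonicity of the eigenvalue in (F4), and its convergence under exhaustion, give the strict decrease and the limit. Cones with nearby values of $r$ differ by a linear map close to the identity. Such a map changes Rayleigh quotients on the sphere by a factor close to one, so $\gamma_d$ is continuous.

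For $r=0$ the coordinates are independent, so $\gamma=d/2$. Adding a coordinate can only shorten the exit time. For $d=2$ the cone is a wedge of angle $\arccos(-r)$, which gives the stated formula.

For $d=3$ and $r=1/2$ we have $\omega=2$ and $\max_i(-w_i^\perp)\le\sqrt{2/3}\,\|w^\perp\|$. The cone therefore strictly contains the circular cone $\{\bar w>0,\ \|w^\perp\|^2<6\bar w^2\}$. The latter has exponent 1, because $6\bar w^2-\|w^\perp\|^2$ is harmonic of degree 2. Hence $\gamma_3(1/2)<1$.

By [17], the first time at which one of four independent standard Brownian motions started at 0 meets a fifth, started at 1, has finite mean. The four gaps, divided by $\sqrt2$, have covariance matrix $\Sigma$ with $r=1/2$. Thus (4) gives $\gamma_4(1/2)>1$. □

**Proof of Lemma 2.** Choose a sign vector $s$ with $s\circ x=|x|$. Then $|x+B_R(\varepsilon)|\ge|x|+s\circ B_R(\varepsilon)$. The vector $s\circ B_R(\varepsilon)$ has variances $\varepsilon$ and covariances at most $r\varepsilon$. Comparing it with $-W(\varepsilon)$ by (F5), we get
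$$P\big(|x+B_R(\varepsilon)|<b\big)\le1(b\in\mathcal O)\,P\big(|x|<b+W(\varepsilon)\big). \tag{B.1}$$
The indicator may be inserted because the left side is zero when $b\notin\mathcal O$.

Take $W$ independent of $B_R$, let $\varepsilon=t/n$, and for $0\le j\le n$ put
$$p_j=P\big(b+W(l\varepsilon)\in\mathcal O\text{ for }0\le l<j,\ \ |x+B_R(t-j\varepsilon)|<b+W(j\varepsilon)\big).$$
Condition on $W$ up to time $j\varepsilon$ and on $B_R(t-(j+1)\varepsilon)$. Then (B.1) gives $p_j\le p_{j+1}$, and so $p_0\le p_n$.

Let $n\to\infty$ through the powers of 2. The paths of $W$ are continuous and $\min_{s\le t}W_i(s)$ has no atoms, so $p_n\to P(\tau_b>t,\ |x|<b+W(t))$. □

**Proof of Lemma 3.** Since $t^{\gamma-\gamma_0}$ is nondecreasing, it is enough to treat $\gamma_0=\gamma$. Put
$$\mu_t(b)=t^{-2\gamma-d/2}\,v(b)\exp\big(-b'\Sigma^{-1}b/(2t)\big).$$
By scaling, $\Phi(t,x)=\int_{b>|x|}\mu_t(b)\,db$. From $\mathcal L_\Sigma v=0$ and $b'\nabla v=2\gamma v$ we obtain $\partial_t\mu_t=\mathcal L_\Sigma\mu_t$ in $\mathcal O$. Hence $\mu_{t+\varepsilon-s}(b+W(s))$, $0\le s\le\varepsilon$, is a positive local martingale before $\tau_b$. Fatou's lemma gives
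$$\int_{\mathcal O}p_\varepsilon(b,\tilde b)\,\mu_t(\tilde b)\,d\tilde b\le\mu_{t+\varepsilon}(b),$$
where $p_\varepsilon$ is the transition density of $W$ killed on leaving $\mathcal O$. This density is symmetric. By Lemma 2,
$$E\,\Phi(t,x+B_R(\varepsilon))=\int_{\mathcal O}\mu_t(\tilde b)\,P\big(|x+B_R(\varepsilon)|<\tilde b\big)\,d\tilde b\le\int_{b>|x|}\int_{\mathcal O}\mu_t(\tilde b)\,p_\varepsilon(\tilde b,b)\,d\tilde b\,db\le\Phi(t+\varepsilon,x).\qquad\square$$

**Proof of Lemma 4.** Put $\theta=\delta/16$ and $\gamma_0=\min(\gamma,1+\theta)$, so that $\gamma_0>1/2$ by Lemma 1. Write $\rho=1+\|x\|$. We smooth $\Phi$, integrate it over time, and then correct the result on a bounded set. The use of a factor depending on time to make a self-similar inequality strict follows [10].

*Step 1: smoothing.* The integrand defining $H$ is at most $Ce^{-c\|b\|^2}$. Hence $H$ is positive and Lipschitz, with $H+\|\nabla H\|\le Ce^{-c\|x\|^2}$ almost everywhere. Let $Z\sim N(0,I)$ and $H_w(x)=EH(x+\sqrt wZ)$ for $0<w\le1$. Placing one derivative on $H$ and the others on the Gaussian density gives
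$$\|D^jH_w(x)\|\le Cw^{-(j-1)/2}e^{-c\|x\|^2},\qquad j=1,2,3.$$
Define
$$\Theta(t,\sigma^2,x)=E\,\Phi(t,x+\sigma Z),\qquad\Psi(t,x)=\Theta(t,t^{1-2\theta},x)=t^{-\gamma_0}H_{t^{-2\theta}}(x/\sqrt t).$$
For $t\ge1$ we then have
$$\Psi\le Ct^{-\gamma_0}e^{-c\|x\|^2/t},\qquad\|D^j\Psi\|\le Ct^{-\gamma_0-j/2+(j-1)\theta}e^{-c\|x\|^2/t}\quad(j=1,2,3), \tag{B.2}$$
and $\Psi(t,x)\ge ct^{-\gamma_0}$ when $t\ge\rho^2$. Also $\Psi(t,x)\le\Psi(t,0)$. Indeed, $\Psi(t,\cdot)$ is a mixture of the functions $\prod_iP(|x_i+\sigma Z_i|<b_i)$, each of which is largest at $x=0$.

The inequality of Lemma 3 is preserved by convolution in $x$. Since $\Theta$ is smooth, letting $\varepsilon\to0$ gives $\partial_t\Theta\ge\mathcal L_R\Theta$ for every $R\in\mathcal R$. Moreover $\partial\Theta/\partial\sigma^2=\frac12\Delta\Theta$. Therefore
$$\mathcal L_R\Psi\le\partial_t\Psi+t^{-2\theta}|\Delta\Psi|\le\partial_t\Psi+Ct^{-\gamma_0-1-\theta}e^{-c\|x\|^2/t}. \tag{B.3}$$

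*Step 2: integration over time.* Let
$$F(x)=\int_1^\infty(1-t^{-\theta/2})\big[\Psi(t,0)-\Psi(t,x)\big]\,dt.$$
By (B.2), and since $1/2<\gamma_0\le1+\theta$,
$$0\le F(x)\le C\int_1^\infty t^{-\gamma_0}\min\big(1,\|x\|/\sqrt t\big)\,dt\le C\rho^{2-2\gamma_0+4\theta}. \tag{B.4}$$
For $p>0$ we have $\int_1^\infty t^{-1-p}e^{-c\|x\|^2/t}dt\le C\rho^{-2p}$. Hence (B.2) gives
$$\|\nabla F\|\le C\rho^{1-2\gamma_0},\qquad\|D^2F\|\le C\rho^{-2\gamma_0+2\theta},\qquad\|D^3F\|\le C\rho^{-1-2\gamma_0+4\theta}. \tag{B.5}$$
Insert (B.3) and integrate by parts in $t$. The boundary terms vanish, so that uniformly over $R\in\mathcal R$,
$$\mathcal L_RF(x)\ge\frac\theta2\int_1^\infty t^{-1-\theta/2}\Psi(t,x)\,dt-C\rho^{-2\gamma_0-2\theta}\ge c\rho^{-2\gamma_0-\theta}-C\rho^{-2\gamma_0-2\theta}. \tag{B.6}$$

*Step 3: the drift far from the origin.* Let
$$\mathrm{Rem}=F(x+u)-F(x)-u'\nabla F(x)-\tfrac12u'D^2F(x)u.$$
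If $\|u\|\le\rho/2$, then (B.5) gives $|\mathrm{Rem}|\le C\rho^{-1-2\gamma_0+4\theta}\|u\|^3$. If $\|u\|>\rho/2$, then (B.4) and (B.5) bound each of the four terms by $C\rho^{-2\gamma_0+4\theta}\|u\|^2$, because $-2\gamma_0+4\theta<0$. In both cases
$$|\mathrm{Rem}|\le C\rho^{-2\gamma_0+4\theta-\delta}\|u\|^{2+\delta}=C\rho^{-2\gamma_0-12\theta}\|u\|^{2+\delta}.$$
Combine this with A.1, A.2 and (B.6), and note that $2\gamma_0+\theta<3$. We find $L_0$ such that
$$E\big(F(x_t)-F(x_{t-1})\mid\mathcal F_{t-1}\big)\ge c(1+\|x_{t-1}\|)^{-3}\qquad\text{when }\|x_{t-1}\|>L_0. \tag{B.7}$$

*Step 4: correction on a bounded set.* Let $F_\infty=\int_1^\infty(1-t^{-\theta/2})\Psi(t,0)\,dt\in(0,\infty]$. Then $F<F_\infty$ everywhere, and Fatou's lemma shows that $F(x)\to F_\infty$ as $\|x\|\to\infty$. Put $c_0=\max_{\|x\|\le L_0}F(x)$ and choose $c_1\in(c_0,F_\infty)$. The set $S=\{F\le c_1\}$ is bounded. Define
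$$Q(x)=c_0+(c_1-c_0)\min(\|x\|^2/L^2,1),\qquad V=\max(F,Q).$$
We have $\min(y^2,L^2)\ge y^2-L^{-\delta}y^{2+\delta}$ for $y\ge0$, and $\operatorname{tr}R_t=d$. Fixing $L$ large enough, we obtain for $x_{t-1}\in S$
$$E\big(Q(x_t)-Q(x_{t-1})\mid\mathcal F_{t-1}\big)\ge(c_1-c_0)L^{-2}(d-CL^{-\delta})\ge c.$$

If $F(x_{t-1})>Q(x_{t-1})$, then $\|x_{t-1}\|>L_0$ and the drift of $V$ is at least that of $F$. Otherwise $x_{t-1}\in S$ and the drift of $V$ is at least that of $Q$. Together with (B.7), this proves the first assertion.

Finally, $E\|x_T\|\le\sqrt{dT}$, so (B.4) gives
$$EV(x_T)\le c_1+C\int_1^\infty t^{-\gamma_0}\min\big(1,\sqrt{T/t}\big)\,dt\le CN(T).$$
Here we used that $\gamma_0=\gamma$ when $\gamma\le1$, and that $\gamma_0>1$ when $\gamma>1$. □

**Proof of Theorem 1.** Take expectations in the drift inequality of Lemma 4 and sum over $t=1,\dots,T+1$. This gives (5).

(i) If $r<r_d$, then $N(T)$ is bounded. Hence $\sum_t(1+\|x_t\|)^{-3}<\infty$ almost surely.

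(ii) Let $f$ be the small function in the definition of β-null recurrence. Choose a ball $A$ with $\pi(f1_A)>0$. The function $f1_A$ is small and bounded. By (F2), $\sum_{t\le T}E(f1_A)(x_t)$ is regularly varying with index $\beta>0$. By (5), it is $O(N(T))$. This forces $\gamma<1$ and $\beta\le1-\gamma$.

(iii) Let $f_j(x)=P(\tau_b>j,\ |x|<b+W(j))$, so that $f_0(x)=1(|x|<b)$. Apply Lemma 2 with $b+W(j)$ in place of $b$, and use the Markov property of $W$. This gives $Ef_j(x+B_R(1))\le f_{j+1}(x)$ for all $R\in\mathcal R$. Hence
$$P(|x_t|<b)=Ef_0(x_t)\le Ef_1(x_{t-1})\le\dots\le f_t(0)=P(\tau_b>t).\qquad\square$$

**Proof of Lemma 5.** Let $\ell\ge1$, $X=\ell\mathbf 1+W$ and $\tau=\tau_{\ell\mathbf 1}$. By scaling, $\tau$ has the law of $\ell^2\tau_{\mathbf 1}$, so $P(\tau>n)\sim\kappa\ell^{2\gamma}n^{-\gamma}$. Theorem 1(iii) therefore gives the upper bound.

*Step 1: a bound near the boundary.* Let $q(z,t)=P(\tau_z>t)$, which is zero for $z\notin\mathcal O$. For $z\in\mathcal O$ put $m=\|z\|$ and $z_{\min}=\min_iz_i$. Monotonicity, scaling and (4) give $q(z,t)\le C(m^2/t)^\gamma$. Looking at a single coordinate gives $q(z,t)\le z_{\min}/\sqrt t$. We claim that
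$$q(z,t)\le Ct^{-\gamma}m^{2\gamma-1/2}z_{\min}^{1/2}. \tag{B.8}$$
For $t\le2m^2$ this follows from $q\le q^{1/2}\le(z_{\min}/m)^{1/2}(m^2/t)^{1/4}$ and $\gamma>1/4$. For $t>2m^2$, the Markov property at time $m^2$ and the Cauchy–Schwarz inequality give
$$q(z,t)\le Ct^{-\gamma}q(z,m^2)^{1/2}\big(E\|z+W(m^2)\|^{4\gamma}\big)^{1/2},$$
which again implies (B.8).

*Step 2: time reversal.* In model (3), coordinatewise,
$$|x_t|=\big||x_{t-1}|+\xi_t\big|\le\max\big(|x_{t-1}|+\xi_t,\,-\xi_t\big).$$
By induction, $|x_n|$ is at most the coordinatewise maximum of $\xi_1+\dots+\xi_n$ and the vectors $-\xi_i+\xi_{i+1}+\dots+\xi_n$, $1\le i\le n$. The sequence $(-\xi_{n+1-j})_{j\le n}$ has the same law as the increments $\eta_j=W(j)-W(j-1)$. Under this identification, the vectors just listed become $-W(n)$ and $\eta_j-W(j-1)$. Hence
$$P(x_n\in I_\ell)\ge P(\tau>n)-\sum_{j=1}^nP\big(\tau>n,\ X(j-1)-\eta_j\notin\mathcal O\big). \tag{B.9}$$

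The $j$th term of the sum is at most
$$E\big[q(X(j-1)+\eta_j,\,n-j);\ \tau>j-1,\ X(j-1)-\eta_j\notin\mathcal O\big].$$
Since $\eta_j$ is symmetric and independent of the past, this equals
$$E\big[q(X(j)-2\eta_j,\,n-j);\ \tau>j-1,\ X(j)\notin\mathcal O\big].$$
On the last event, $j$ equals $J=\lceil\tau\rceil$, and the point $z^*=X(J)-2\eta_J$ satisfies $z^*_{\min}\le2\|\eta_J\|$. Fix $\varepsilon\in(0,1)$. Use (B.8) when $J\le(1-\varepsilon)n$, and $q\le1$ otherwise. The sum in (B.9) is then at most
$$C(\varepsilon n)^{-\gamma}E\big(\|z^*\|^{2\gamma-1/2}\|\eta_J\|^{1/2}\big)+P\big((1-\varepsilon)n-1<\tau\le n\big). \tag{B.10}$$

*Step 3: the moment.* Let $\alpha=1/(16\gamma)$ and
$$Y=1+\sup_{j\ge1}\big(j^{-1/2-\alpha}\|W(j)\|+j^{-\alpha}\|\eta_j\|\big).$$
By Gaussian tail bounds, $Y$ has all moments. We have $\|z^*\|\le CY(\ell^2+J)^{1/2+\alpha}$ and $\|\eta_J\|\le YJ^\alpha$. Therefore
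$$E\big(\|z^*\|^{2\gamma-1/2}\|\eta_J\|^{1/2}\big)\le CE\big(Y^{2\gamma}(\ell^2+J)^{\gamma-1/8}\big)\le C\ell^{2\gamma-1/4}.$$
The last step uses Hölder's inequality and the fact that $\tau_{\mathbf 1}$ has all moments of order less than $\gamma$. By (B.9) and (B.10),
$$\liminf_nn^\gamma P(x_n\in I_\ell)\ge\kappa\ell^{2\gamma}\big(2-(1-\varepsilon)^{-\gamma}-C\varepsilon^{-\gamma}\ell^{-1/4}\big).$$
Let $\ell\to\infty$ and then $\varepsilon\to0$. □

**Proof of Theorem 2.** (i) Given $\mathcal F_{t-1}$, the increment $s_{i,t-1}\xi_{i,t}$ is $N(0,1)$, so each coordinate is a Gaussian random walk. Changing the initial sign $s_{i,0}$ almost surely negates the whole path of coordinate $i$ and leaves the others unchanged. The cross-covariances therefore vanish.

Fix $m\ge1$ and let $\tilde x_t=x_{t-m}+s_{t-m}\circ(\xi_{t-m+1}+\dots+\xi_t)$. Then $\tilde x_t=x_t$ unless some coordinate changes sign during the last $m$ steps. The probability of this tends to zero as $t\to\infty$. Given $\mathcal F_{t-m}$, the vector $\tilde x_t$ is Gaussian with covariance matrix at least $m(1-r)I$. The variance of one coordinate given the others is thus at least $m(1-r)$. Hence
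$$\limsup_{t\to\infty}\,\sup_fP\big(|x_{i,t}-f(x_{-i,t})|\le L\big)\le\frac{2L}{\sqrt{2\pi m(1-r)}}.$$
Now let $m\to\infty$.

(ii) The transition density $p(x,\cdot)$ is a mixture of Gaussian densities centred at $x$, with covariance matrices from a finite nonsingular family. The chain is therefore irreducible for Lebesgue measure, and bounded sets are small. Since $\gamma\le1$, Lemma 5 gives $\sum_nP(x_n\in I_\ell)=\infty$ for large $\ell$. By (F1), the chain is Harris recurrent outside a Lebesgue null set. From any point it avoids that set after one step, so it is Harris recurrent.

Let $U_\ell(T)=N(T)^{-1}\sum_{t\le T}P(x_t\in I_\ell)$. Since $N(T)\to\infty$, Lemma 5 shows that the lower and upper limits of $U_\ell(T)$ are both $\kappa\ell^{2\gamma}(1+o(1))$ as $\ell\to\infty$. By (F2),
$$U_1(T)/U_\ell(T)\to\pi(I_1)/\pi(I_\ell)\in(0,\infty).$$
The lower and upper limits of $U_1$ are thus positive and finite, and their ratio equals the corresponding ratio for $U_\ell$. Letting $\ell\to\infty$ shows that this ratio is 1, so $U_1(T)$ converges.

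Normalize $\pi$ so that the limit is $\pi(I_1)$. Then (F2) gives the stated limit for every bounded $A$. It also gives $\pi(I_\ell)\sim\kappa\ell^{2\gamma}$, so $\pi$ is infinite and has polynomial growth. Its density $\int p(x,y)\,\pi(dx)$ is positive, and it may be differentiated under the integral sign any number of times.

(iii) If $r>r_d$, then $N(T)\sim T^{1-\gamma}/(1-\gamma)$, and (ii) applies with the small function $1_{I_1}$.

In the last assertion, necessity is Theorem 1(ii). For sufficiency, Lemma 1 provides $r'\in(r_d,r]$ with $1-\gamma_d(r')=\beta$, and we use model (3) with $r'$ in place of $r$. □

**Proof of Theorem 3.** Let $h=N(T)^{-1/(4+d)}\le1$ and $\rho_t=1+\|x_t\|$.

(i) We use Le Cam's two-point argument. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$. Put $g_0=0$ and $g_1(y)=\lambda h^2\chi((y-x)/h)$. Both functions lie in $\mathcal G$ when $\lambda$ is small. The law of the regressors is the same under both. By A.3 and (5), the Kullback–Leibler divergence between the two laws of the sample is
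$$\frac12\sum_{t=1}^TEg_1(x_t)^2\le C\lambda^2h^{4+d}\sum_{t=1}^TE\rho_{t-1}^{-3}\le C\lambda^2h^{4+d}N(T)=C\lambda^2.$$
Choose $\lambda$ so that this is at most 1/2. By Pinsker's inequality, the total variation distance is at most 1/2. Under one of the two functions, any estimator therefore errs by at least $\lambda h^2/2$ with probability at least 1/4.

If $r<r_d$, then $N(T)$ is bounded and the same argument works with $h=1$. The two functions then do not depend on $T$, so no estimator is consistent for both.

(ii) Put $K_t=K((x_t-x)/h)$ and $n=h^dN(T)=h^{-4}$. Then $n\to\infty$ and $\sqrt n=h^2n$. Let $f_t$ be the density of $x_t$ given $\mathcal F_{t-1}$. On any fixed bounded neighbourhood of $x$,
$$f_t+\|\nabla f_t\|\le C\rho_{t-1}^{-3},\qquad f_t\ge c\,1(x_{t-1}\in I_1).$$
By (5), it follows that $\sum_tEK_t^2\le Cn$. Subtracting conditional means from $K_t$ leaves a martingale with variance $O(n)$, so
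$$\sum_tK_t\ge ch^d\sum_t1(x_{t-1}\in I_1)-O_P(\sqrt n).$$
By (F3) and Theorem 2(ii), $n/\sum_tK_t=O_P(1)$.

The symmetry of $K$ gives $\|E(K_t(x_t-x)\mid\mathcal F_{t-1})\|\le Ch^{d+2}\rho_{t-1}^{-3}$. Hence
$$\sum_tK_t(x_t-x)=O_P(h^2n+h\sqrt n),\qquad\sum_tK_t\sigma(x_t)e_t=O_P(\sqrt n),$$
and both are $O_P(h^2n)$. Finally, when $K_t\ne0$ we have $g(x_t)-g(x)=(x_t-x)'\nabla g(x)+O(h^2)$, uniformly over $\mathcal G$. Substituting these estimates in (2) gives $\hat g(x)-g(x)=O_P(h^2)$. □

**Proof of Theorem 4.** Put $A=M_d/k$ and $a=EA=m_d/k\le2$. Then $k\ge c\sqrt{\log d}$, and (F6) gives
$$k^{-3}+k\operatorname{Var}A=O\big((\log d)^{-3/2}\big). \tag{B.11}$$
In this proof, constants do not depend on $d$ or $r$.

*Step 1: a variational formula.* For $z_0\in\mathbb R$ and $z\in\mathbb R^d$, let $U(z_0,z)=v(\sqrt r\,z_0\mathbf 1-\sqrt{1-r}\,z)$. This function is positive and harmonic on the cone $\mathcal K=\{z_0>\max_{i\ge1}z_i/k\}$. It vanishes on the boundary and is homogeneous of degree $2\gamma$. Thus $-\Delta U+(z_0,z)\cdot\nabla U=2\gamma U$. By homogeneity, $U$ lies in the Sobolev space $H_0^1(\mathcal K)$ of the standard Gaussian measure. A positive eigenfunction is the ground state, so
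$$2\gamma=\min_{f\in H_0^1(\mathcal K)}\frac{E\|\nabla f\|^2}{Ef^2}, \tag{B.12}$$
where $f$ is evaluated at $(Z_0,\dots,Z_d)$.

The substitution $\psi=f\sqrt\varphi$ turns the operator defining $\nu(a)$ into $-\psi''+(y^2/4-1/2)\psi$ on $(a,\infty)$. After a shift to $(0,\infty)$, this is an analytic family of operators with a simple lowest eigenvalue. Hence $\nu$ is smooth on $\mathbb R$, and $\nu'(a)=\frac12\int_a^\infty y\psi^2dy$ for the normalized eigenfunction $\psi$ ([30], Chapter VII). In particular $\nu'>0$ on $[0,\infty)$. Clearly $\nu\ge0$.

*Step 2: the lower bound.* Let $f$ attain (B.12) with $Ef^2=1$, and put $G(z)^2=\int f(z_0,z)^2\varphi(z_0)\,dz_0$. The definition of $\nu$ gives $E(\partial_{z_0}f)^2\ge E(\nu(A)G^2)$. The Cauchy–Schwarz inequality gives $E\|\nabla_zf\|^2\ge E\|\nabla G\|^2$. By (F7) and Jensen's inequality, as in the semiboundedness argument of [29],
$$2\gamma\ge E\big(\nu(A)G^2\big)+\tfrac12E(G^2\log G^2)\ge-\tfrac12\log Ee^{-2\nu(A)}.$$
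Since $\nu$ is smooth and nonnegative, for all real $\alpha$ and uniformly in $a\in[0,2]$,
$$e^{-2(\nu(\alpha)-\nu(a))}\le1-2\nu'(a)(\alpha-a)+C(\alpha-a)^2.$$
The linear term has mean zero at $\alpha=A$. Therefore $2\gamma\ge\nu(a)-C\operatorname{Var}A$.

*Step 3: the upper bound.* The eigenfunction $\psi$, normalized in $L^2(a,\infty)$, is a multiple of the parabolic cylinder function $D_{\nu(a)}$. It thus solves its differential equation on all of $[0,\infty)$. There it satisfies $(1+y)|\psi^{(j)}(y)|\le C$ for $j\le3$, uniformly in $a\in[0,2]$. Since $\psi(a)=0$, we have $(1+\alpha)|\psi(\alpha)|\le C|\alpha-a|$ for $\alpha\ge0$.

For $\alpha\ge0$, move the zero of $\psi$ to $\alpha$ by a correction of width $1/k$:
$$\psi_\alpha(y)=\big(\psi(y)-\chi_\alpha(y)\big)1(y>\alpha),\qquad\chi_\alpha(y)=\psi(\alpha)e^{-k(y-\alpha)}.$$
Consider the bilinear form
$$\mathcal Q_\alpha(f_1,f_2)=\int_\alpha^\infty\Big(f_1'f_2'+\big(y^2/4-1/2-\nu(a)\big)f_1f_2\Big)dy.$$
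Integration by parts gives $\mathcal Q_\alpha(\psi,f_2)=-\psi'(\alpha)f_2(\alpha)$. Hence
$$\mathcal Q_\alpha(\psi_\alpha,\psi_\alpha)=\psi(\alpha)\psi'(\alpha)+\mathcal Q_\alpha(\chi_\alpha,\chi_\alpha)\le\psi'(a)^2(\alpha-a)+Ck(\alpha-a)^2. \tag{B.13}$$
A direct calculation also gives
$$\int(\partial_\alpha\psi_\alpha)^2dy=\frac{(\psi'(\alpha)+k\psi(\alpha))^2}{2k}\le\frac Ck+Ck(\alpha-a)^2. \tag{B.14}$$

In (B.12), use the trial function $f=\psi_{A^+}(z_0)/\sqrt{\varphi(z_0)}$, where $A^+=\max(A,0)$ is regarded as a function of $z$. This $f$ is locally Lipschitz and vanishes outside $\mathcal K$. We have
$$\|\nabla_zA^+\|\le1/k,\qquad E(A^+-a)^2\le\operatorname{Var}A,\qquad0\le EA^+-a\le C2^{-d}.$$
Thus (B.13) and (B.14) give
$$E\|\nabla f\|^2-\nu(a)Ef^2\le C\big(2^{-d}+k\operatorname{Var}A+k^{-3}\big).$$

The event $|A^+-a|\le1/k$ has probability at least $1-\operatorname{Var}M_d$, which tends to one. On this event, (B.14) gives $\|\psi_{A^+}-\psi_a\|_{L^2}\le Ck^{-3/2}$. Since $\|\psi_a\|_{L^2}=1$, we get $Ef^2\ge1/2$ for large $d$. Together with (B.11), (B.12) and Step 2, this proves (i).

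*Step 4: parts (ii) and (iii).* We have $\nu(1)=2$ and $\nu'(1)>0$. Apply (i) at $a=1\pm C_1(\log d)^{-3/2}$ with $C_1$ large. At these two points $\gamma-1$ has opposite signs. By Lemma 1, the number $k_d=\sqrt{r_d/(1-r_d)}$ therefore satisfies $m_d/k_d=1+O((\log d)^{-3/2})$. Since $m_d\sim\sqrt{2\log d}$, this proves (ii).

By (ii) and (F6), $k_d^2/2=t_d^2/2+C_E+o(1)$. Mills' ratio gives $d\sim\sqrt{2\pi}\,t_de^{t_d^2/2}$, and so
$$d\sim\sqrt{2\pi}\,e^{-C_E}k_de^{k_d^2/2}.$$
The sequence $k_d$ is nondecreasing, and $k_{d^*}\le k<k_{d^*+1}$ for $d^*=d^*(r)$. Since $ke^{k^2/2}$ is increasing, it follows that $d^*(r)\sim\sqrt{2\pi}\,e^{-C_E}ke^{k^2/2}$. This is (iii). □
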